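\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{\textbf{A}\hspace{-3pt}}

\newcommand{\wb}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\sas}{\mathcal{S}\alpha\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{On the Stable Gradient Noise of Recurrent Neural Networks\\ and the Barrier at Tail-Index One}
\author{Claude}
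\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The gradient noise of stochastic gradient descent (SGD) is often modeled by an $\alpha$-stable law. This hypothesis is disputed, since at fixed weights the gradient of a sample is usually bounded. We derive it for recurrent neural networks of any width trained on long sequences, including $\tanh$ networks with Gaussian inputs. At fixed weights $\wb$ the gradient has exact, symmetric power-law tails. The tail-index $\alpha(\wb)$ is the root of a moment Lyapunov exponent, and it depends on neither the step-size nor the batch size. We then analyze SGD under this state-dependent index. From a minimum with $1<\alpha<2$, the exit time is polynomial in the step-size and is governed by the width of the basin. Our main result concerns $\alpha=1$. As the step-size vanishes, SGD follows the gradient flow until the tail-index reaches one. The loss is smooth there, the network is not chaotic, and the flow passes through, but SGD is thrown back by jumps. A short time $t$ later, the flow has tail-index about $1-\kappa t$, while SGD has tail-index about $1+\kappa t\,\mathcal{C}^2$, with $\mathcal{C}$ a standard Cauchy variable. Finally, a network whose memory is much longer than the lifetime of its gradients must lie near or beyond this barrier.
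\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Context and motivation}

Training a neural network amounts to minimizing an expected loss $f(\wb)$ over weights $\wb\in\R^d$. SGD does so through the recursion
\begin{equation}\label{eq:sgd}
\wb^{k+1}=\wb^k-\eta\nabla\tilde f_k(\wb^k),
\end{equation}
where $\eta$ is the step-size and $\nabla\tilde f_k$ is the average gradient of $b$ independent samples. In the classical picture, the noise $U_k=\nabla\tilde f_k-\nabla f$ is nearly Gaussian for large $b$, and for small $\eta$ the iterates follow the gradient flow
\begin{equation}\label{eq:flow}
\dot\wb(t)=-\nabla f(\wb(t)),\qquad \wb(0)=\wb^0 .
\end{equation}

\citet{simsekli2019} proposed instead that $U_k$ is symmetric $\alpha$-stable. They used the exit time theory of L\'evy-driven equations \citep{imkeller2006} to argue that SGD then favors wide minima. Their estimates of $\alpha$ were often close to one and were insensitive to the batch size. They also saw the estimate fall early in training, with a jump of the iterates at its lowest point. Among their open problems are to find the mechanism behind the heavy tails, to locate the crossover from Gaussian noise, and to analyze the dynamics when $\alpha$ depends on the state.

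The hypothesis itself has been questioned. \citet{panigrahi2019} pointed out that the estimator presumes independent stable coordinates, and they found Gaussian noise for large batches. The best-known rigorous mechanism is due to \citet{gurbuz2021} and \citet{hodgkinson2021}, who showed that multiplicative noise gives heavy tails to the \emph{stationary law of the iterates}. That index depends on $\eta$ and $b$, and the mechanism does not make the noise heavy-tailed at given weights. The exit time analyses of \citet{nguyen2019} and \citet{wang2023,wang2026} take heavy-tailed noise with a constant index as an assumption. \citet{kuhwald2016} treat a variable index for a one-dimensional model equation.

\subsection{Proposed framework}

We assume nothing about the tails of the noise and compute them from the architecture. We consider the recurrent network
\begin{equation}\label{eq:rnn}
h_0=0,\qquad z_t=Wh_{t-1}+\beta+x_t,\qquad h_t=\phi(z_t)\in\R^n,\qquad t=1,\dots,T,
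\end{equation}
with weights $\wb=(W,\beta)$, embedded inputs $x_t$, and an activation $\phi$ applied coordinatewise. Its gradient is a sum of products of the Jacobians $A(z)\triangleq W\diag(\phi'(z))$. Define
\begin{equation}\label{eq:alpha}
\Lambda_\wb(q)\triangleq\limsup_{T\to\infty}\frac1T\log\E\|A(z_T)\cdots A(z_1)\|^q,\qquad
\alpha(\wb)\triangleq\sup\{q>0:\Lambda_\wb(q)<0\},
\end{equation}
with $\sup\emptyset=0$. If $\alpha(\wb)>0$, typical products decay exponentially, so the network is not chaotic. Rare stretches of input can still make them grow. Exponential growth over an exponentially rare stretch produces a power law.

Vanishing and exploding gradients have long been traced to these products \citep{bengio1994,pascanu2013} and to their Lyapunov exponents \citep{engelken2020,mikhaeil2022}. The idea that fluctuating expansion rates give power-law sensitivities comes from physics \citep{pikovsky1992,eyink2004}. Its mathematical form is the theorem of \citet{kesten1973} for independent random matrices, which has scalar Markovian versions \citep{roitershtein2007,collamore2009}. We borrow the implicit renewal idea of \citet{goldie1991} and the use of transfer operators on the sphere \citep{guivarch2016}. Here the matrices are dependent. To follow SGD, we also need tail asymptotics that are uniform in the weights and have a remainder term.

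\subsection{Contributions}

\begin{itemize}
\item \emph{Mechanism and crossover.} Every projection of the gradient has a symmetric power-law tail of index $\alpha(\wb)$. The minibatch noise is asymptotically Gaussian if $\alpha(\wb)>2$ and stable if $\alpha(\wb)<2$ (Theorem~\ref{thm:tail} and Corollary~\ref{cor:gclt}).
\item \emph{Exit times.} The polynomial, width-dependent exit law holds for the actual recursion \eqref{eq:sgd}, with the index evaluated at the minimum (Theorem~\ref{thm:exit}).
\item \emph{A barrier at tail-index one.} The gradient flow is the small step-size limit of SGD where $\alpha>1$, and fails to be so where $0<\alpha<1$. When the flow crosses the surface $\alpha=1$, SGD is reflected by Cauchy jumps, according to a universal law (Theorems~\ref{thm:sides} and~\ref{thm:barrier}).
\item \emph{Memory.} Long memory combined with short-lived gradients forces $\alpha$ down to one or below (Proposition~\ref{prop:memory}).
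\end{itemize}

Section~\ref{sec:noise} treats the noise at fixed weights, Section~\ref{sec:exit} the exit times, and Section~\ref{sec:barrier} the barrier. Section~\ref{sec:examples} gives examples and Section~\ref{sec:conc} lists open problems. All proofs are in the appendix.

\section{Stable Distributions and the Gradient Noise}\label{sec:noise}

For $0<\alpha<2$, a random vector is \emph{symmetric $\alpha$-stable} ($\sas$) if its characteristic function is $e^{-\sigma(v)}$ with $\sigma$ real and $\sigma(tv)=|t|^\alpha\sigma(v)$. Then $\sigma(v)=\int(1-\cos\ip vy)\,\mu(\rmd y)$ for a unique symmetric \emph{L\'evy measure} $\mu$, and $\mu(tE)=t^{-\alpha}\mu(E)$ for $t>0$. The coordinates need not be independent.

A sample consists of the inputs $x_1,\dots,x_T$ and a label $y=Y(x_{T-r+1},\dots,x_T,\zeta)$. Here $r\ge1$ is arbitrary but fixed, and $\zeta$ is independent of the inputs. The sample gradient and the long-sequence loss are
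\[
G^T_\wb\triangleq\nabla_\wb\,\ell(h_T,y)\in\R^d,\qquad f(\wb)\triangleq\lim_{T\to\infty}\E\,\ell(h_T,y),\qquad d=n^2+n .
\]
Every iteration of \eqref{eq:sgd} uses fresh samples. The following assumptions are in force throughout.

\begin{assumption}
The function $\phi$ is real analytic, $\phi$ and each of its derivatives are bounded, and $\phi'>0$ somewhere.
\end{assumption}
\begin{assumption}
The inputs are i.i.d.\ with a positive smooth density $p$, all of whose derivatives are integrable.
\end{assumption}
\begin{assumption}\label{as:loss}
The loss is smooth in $h$. On bounded sets of $h$, it and each of its $h$-derivatives are bounded uniformly over the labels. For every $h$ and every value of the inputs, $\nabla_h\ell(h,y)\neq0$ with positive probability over $\zeta$.
\end{assumption}

These cover $\tanh$ networks with Gaussian inputs. The loss can be the logistic loss of a fixed nonzero linear readout, or its square loss with bounded noisy labels.

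We call $\wb$ \emph{admissible} if $W$ is invertible, has no zero entry and, in case $\phi$ is monotone, has a negative cycle: $W_{i_1i_k}\cdots W_{i_3i_2}W_{i_2i_1}<0$ for some indices. One negative diagonal entry is such a cycle. A matrix with independent centered Gaussian entries is admissible with probability at least $1-2^{n-1-n^2}$. We write $\Wc$ for the open set of admissible weights and $\Wc_I\triangleq\{\wb\in\Wc:\alpha(\wb)\in I\}$.

\begin{theorem}\label{thm:tail}
The loss $f$ is smooth on $\R^d$. The function $\alpha:\Wc\to[0,\infty]$ is continuous, and it is differentiable at every point of $\Wc_{[1,\infty)}$. For $\wb\in\Wc_{(0,\infty]}$, $G_\wb^T$ converges in law to a vector $G_\wb$ as $T\to\infty$. For every compact $\Kc\subset\Wc_{(0,\infty)}$ there are $C,\varepsilon>0$ such that
\begin{equation}\label{eq:tail}
\Bigl|\Pp\bigl(\ip v{G_\wb}>t\bigr)-c_\wb(v)\,t^{-\alpha(\wb)}\Bigr|\le C\,t^{-\alpha(\wb)-\varepsilon}
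\qquad(\wb\in\Kc,\ |v|\le1,\ t\ge1).
\end{equation}
The constant $c_\wb(v)$ is continuous in $(\wb,v)$, and $c_\wb(v)=c_\wb(-v)>0$ for $v\ne0$.
\end{theorem}

We extend $c_\wb$ to all $v$ by homogeneity. On $\Wc_{(0,2)}$ we set
\[
\sigma_\wb(v)\triangleq2c_\wb(v)\int_0^\infty y^{-\alpha(\wb)}\sin y\,\rmd y .
\]

\begin{corollary}\label{cor:gclt}
Fix $\wb\in\Wc$ and let $b\to\infty$ with $T/\log b\to\infty$. If $\alpha(\wb)>2$, then $\sqrt b\,U_k(\wb)$ has a Gaussian limit. If $0<\alpha(\wb)<2$, then $b^{1-1/\alpha(\wb)}U_k(\wb)$ converges to the $\sas$ law with characteristic function $e^{-\sigma_\wb(v)}$. In the case $\alpha(\wb)=1$ we assume $\nabla\alpha(\wb)\ne0$.
\end{corollary}

\noindent\textbf{Stable noise versus bounded gradients.} For each finite $T$ the sample gradient is bounded, so the classical central limit theorem eventually applies. The corollary shows that, when $\alpha<2$, it does not take effect at batch sizes that are subexponential in the sequence length.

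\medskip
\noindent\textbf{Tail-index versus memory.} For $\wb\in\Wc_{(1/2,\infty]}$, define two time scales by
\[
-\frac1{t_{\rm mem}}\triangleq\limsup_{k\to\infty}\frac1k\log\|\Cov(h_t,h_{t+k})\|,\qquad -\frac1{t_{\rm grad}}\triangleq2\Lambda_\wb(1/2),
\]
where the covariance is taken in the stationary regime. The first is the time over which the state is remembered. The second bounds the lifetime of a typical gradient: by Markov's inequality, a product of $k$ Jacobians has norm at most $e^{-k/t_{\rm grad}+o(k)}$ with high probability.

\begin{proposition}\label{prop:memory}
If $t_{\rm mem}>2t_{\rm grad}$, then $\displaystyle\alpha(\wb)\le1+\frac{t_{\rm grad}}{t_{\rm mem}-2t_{\rm grad}}$.
\end{proposition}

\citet{bengio1994} argued that robust storage of information makes gradients vanish. The proposition adds that such gradients are heavy-tailed. Their variance is infinite once $t_{\rm mem}>3t_{\rm grad}$, and the bound on $\alpha$ tends to one as $t_{\rm mem}/t_{\rm grad}\to\infty$.

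\section{First Exit Time Analysis}\label{sec:exit}

In this section and the next, $b$ is fixed, $\eta\to0$, and the sequence length satisfies
\begin{equation}\label{eq:length}
T/\log(1/\eta)\to\infty .
\end{equation}
Let $\bar\wb\in\Wc_{(1,2)}$ be a local minimum of $f$ with positive definite Hessian. Write $\bar\alpha=\alpha(\bar\wb)$, and let $\bar\mu$ be the L\'evy measure of $\sigma_{\bar\wb}$. Let $D\subset\Wc_{(1,\infty]}$ be a bounded open neighborhood of $\bar\wb$ with $\bar\mu(\partial D-\bar\wb)=0$. Assume that every flow line started in $D$ stays in $D$ and tends to $\bar\wb$.

\begin{theorem}\label{thm:exit}
Let $\wb^0\in D$ and $\tau_D\triangleq\inf\{k:\wb^k\notin D\}$. Then, for every $u\ge0$,
\[
\Pp\bigl(\eta^{\bar\alpha}\tau_D>u\bigr)\longrightarrow\exp\bigl(-u\,b^{1-\bar\alpha}\,\bar\mu(D^c-\bar\wb)\bigr).
\]
\end{theorem}

\noindent\textbf{Exit time versus width.} For a ball of radius $a$ around $\bar\wb$, the exit time has order $b^{\bar\alpha-1}(a/\eta)^{\bar\alpha}$, and the height of the basin does not appear. This is the law of \citet{imkeller2006}, now with noise generated by the network. The tail-index may vary over $D$, but only its value at the minimum matters. When two minima have different indices, the one with the lighter tail holds SGD longer for small $\eta$, whatever their widths.

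\section{Convergence Analysis and the Barrier}\label{sec:barrier}

\subsection{The two sides of the barrier}

\begin{theorem}\label{thm:sides}
(i) If the flow \eqref{eq:flow} stays in $\Wc_{(1,\infty]}$ on $[0,t]$, then $\max_{k\eta\le t}|\wb^k-\wb(k\eta)|\to0$ in probability, uniformly over compact sets of such initial points.

(ii) If $\Kc\subset\Wc_{(0,1)}$ is compact and $\wb^0\in\Kc$, then $\eta\inf\{k:\wb^k\notin\Kc\}\to0$ in probability.
\end{theorem}

Thus, on the time scale of the flow, SGD leaves any compact part of $\Wc_{(0,1)}$ at once, even if it starts at a global minimum.

\subsection{Reflection at tail-index one}

Suppose now that training lowers the tail-index through the value one. Precisely, assume that the flow stays in $\Wc_{(1,\infty]}$ on $[0,t_*)$ for some $t_*>0$, and that $\wb_*=\wb(t_*)$ satisfies
\begin{equation}\label{eq:cross}
\wb_*\in\Wc,\qquad\alpha(\wb_*)=1,\qquad\kappa\triangleq\ip{\nabla\alpha(\wb_*)}{\nabla f(\wb_*)}>0 .
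\end{equation}
Along the flow, $\alpha(\wb(t_*+t))=1-\kappa t+o(t)$.

Let $Z$ be the L\'evy process in $\R^d$ with $\E e^{i\ip v{Z_s}}=e^{-s\sigma_{\wb_*}(v)}$. Its normal component $L_s\triangleq\ip{\nabla\alpha(\wb_*)}{Z_s}$ is a nondegenerate symmetric Cauchy process. Define its passage times and overshoots by
\[
\theta(x)\triangleq\inf\{s:L_s>x\},\qquad O(x)\triangleq L_{\theta(x)}-x .
\]
We use the following classical fact. Here and below, $\mathcal C$ is a standard Cauchy variable.

\begin{theorem}[{\citealp[Chapters III and VIII]{bertoin1996}}]\label{thm:ladder}
The closed range of the running supremum of $L$ is the closed range of a $1/2$-stable subordinator, so it has the law of the zero set of Brownian motion. For each $x>0$, almost surely $\theta(x)<\infty$ and $\sup_{s<\theta(x)}L_s<x<L_{\theta(x)}$. Moreover, $O(x)$ has the law of $x\,\mathcal C^2$.
\end{theorem}

We can now state our main result.

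\begin{theorem}\label{thm:barrier}
Assume \eqref{eq:cross}. Let $\delta=\delta(\eta)\to0$ with $\delta\log(1/\eta)\to\infty$, and put $k(t)=\lfloor(t_*+\delta t)/\eta\rfloor$. Then, in the sense of finite-dimensional distributions,
\[
\frac{\wb^{k(t)}-\wb_*}{\delta}\Longrightarrow
\begin{cases}-t\,\nabla f(\wb_*),&t<0,\\[2pt]-t\,\nabla f(\wb_*)+Z_{\theta(\kappa t)},&t>0.\end{cases}
\]
In particular, $(\alpha(\wb^{k(t)})-1)/\delta\Rightarrow O(\kappa t)$ for $t>0$. Furthermore, for every $u\ge0$,
\begin{equation}\label{eq:universal}
\lim_{t\downarrow0}\ \limsup_{\eta\to0}\ \Bigl|\Pp\Bigl(\alpha\bigl(\wb^{\lfloor(t_*+t)/\eta\rfloor}\bigr)\le1+\kappa tu\Bigr)-\frac2\pi\arctan\sqrt u\,\Bigr|=0 .
\end{equation}
\end{theorem}

The reason is that, per unit of flow time, the noise has intensity $\eta^{\alpha(\wb)-1}$. In the limit it is switched off where $\alpha>1$ and runs infinitely fast where $\alpha<1$. Each time the drift brings the iterate to the surface, the noise runs until one of its jumps lands on the side $\alpha>1$.

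\medskip
\noindent\textbf{The barrier versus problem parameters.} By \eqref{eq:universal}, SGD does not converge to the gradient flow at any fixed time shortly after $t_*$. Under \eqref{eq:length}, a smaller step-size therefore does not remove the barrier, and the batch size does not appear in the limit at all. The network, the data and the loss affect the limiting tail-index process only through the speed $\kappa$. Its times of return to one form a Brownian zero set. The barrier $\Lambda_\wb(1)=0$ lies strictly between the end of the Gaussian regime, $\Lambda_\wb(2)=0$, and the onset of chaos.

\section{Examples}\label{sec:examples}

\subsection{A solvable network}

Take $n=1$ and $\phi=\sin$. Let $x_t$ be the sum of a uniform variable on $[-\pi,\pi]$ and an independent Gaussian. Modulo $2\pi$, the $z_t$ are then independent and uniform, so
\[
\Lambda_\wb(q)=q\log|W|+\log\E|\cos z_1|^q .
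\]
The tail-index is finite for $|W|>1$. It equals $2$ at $|W|=\sqrt2$ and $1$ at $|W|=\pi/2$, and it vanishes at the onset of chaos, $|W|=2$.

Take $\ell=(h-y)^2/2$ and $y=\zeta-\sin x_T$, with $\zeta$ a random sign. In terms of Bessel functions, $f=1+\frac12J_0(W)\cos\beta$. From $(W,\beta)=(1/2,0)$, the flow keeps $\beta=0$ and solves $\dot W=J_1(W)/2$. It converges to the global minimum at $W\approx3.83$. Both $f$ and $\alpha$ have negative $W$-derivative at $W=\pi/2$, so \eqref{eq:cross} holds. SGD therefore starts in the Gaussian regime, enters the stable regime, and is reflected at $W=\pi/2$.

\subsection{Networks with $\tanh$ units}

\begin{proposition}\label{prop:tanh}
For every $\alpha_0\in(0,\infty)$, there is a $\tanh$ network with isotropic Gaussian inputs and admissible weights for which $\alpha(\wb)=\alpha_0$.
\end{proposition}

\section{Conclusion and Open Problems}\label{sec:conc}

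For recurrent networks, stable gradient noise and width-dependent exit times follow from the architecture. The tail-index moves during training, and the gradient flow stops describing SGD when the index reaches one. Several questions remain.
\begin{itemize}
\item Theorem~\ref{thm:barrier} describes a short time after the barrier is reached. A global limit would require control of jumps into the chaotic region $\alpha=0$.
\item An index that falls to about one and then triggers a jump resembles the experiments of \citet{simsekli2019}. Those used feedforward networks and a disputed estimator, and our theorems do not apply to them.
\item We have not treated gated architectures, dependent inputs or trainable input weights. It would also be useful to know how gradient clipping changes the behavior at the barrier.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:tail}}

Constants $C,c>0$ may change from line to line. They are uniform over the compact set of weights under consideration. Put $F(z)=W\phi(z)+\beta$ and $m_t=z_t-x_t$. Then
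\[
z_t=m_t+x_t,\qquad m_{t+1}=F(z_t),\qquad M_k\triangleq A(z_{k-1})\cdots A(z_0)=\partial m_k/\partial m_0 .
\]
We write $\E_m$ for the Markov chain started at $m_0=m$. Fix a closed ball $K$ whose interior contains $\beta$ and the range of $F$ for all weights considered. Since $\phi$ is analytic, bounded and nonconstant, $\phi'$ and $\phi''$ have isolated zeros. In particular, for $\wb\in\Wc$ the matrix $A(z)$ is invertible for almost every $z$.

\subsection{The transfer operator}

Let $\Xc=K\times\mathbb S^{n-1}$. For $g\in C(\Xc)$ and $\re q>0$, write $g^{(q)}(m,u)=|u|^qg(m,u/|u|)$, with $g^{(q)}(m,0)=0$. Define
\[
Q_qg(m,u)=Q_{\wb,q}g(m,u)\triangleq\E_m\,g^{(q)}(m_3,M_3u).
\]

\begin{lemma}\label{lem:op}
For $\wb\in\Wc$ and $(m,u)\in\Xc$, the pair $(m_3,M_3u)$ has a density on $\R^{2n}$. The operator $Q_{\wb,q}$ is compact on $C(\Xc)$, analytic in $q$, and norm continuous in $(\wb,q)$. Moreover, $\|Q_{\wb,q}\|\to0$ as $|\im q|\to\infty$, locally uniformly in $(\wb,\re q)$.
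\end{lemma}

\begin{proof}
Since $W$ has no zero entry, each coordinate of $A(z_0)u$ is a nonzero analytic function of $z_0$. The Jacobian determinant of the map $(z_0,z_1,z_2)\mapsto(z_0,m_3,M_3u)$ is
\[
\pm(\det A(z_2))^2\,\det W\,\prod_i\phi''(z_{1,i})\,[A(z_0)u]_i ,
\]
which is nonzero almost everywhere. This gives the density.

The density is continuous in $L^1$ as a function of $(\wb,m,u)$. Indeed, the density of $(z_0,z_1,z_2)$ is $L^1$-continuous by Scheff\'e's lemma. Outside a set of small probability, the domain splits into finitely many cubes on which the map above, and every $C^1$-small perturbation of it, is a diffeomorphism. On each cube we apply the change of variables formula and Scheff\'e's lemma again.

Since $M_3$ is bounded, $Q_q$ maps the unit ball to a bounded equicontinuous family, and the continuity and analyticity follow. For the last claim, write $M_3u$ in polar coordinates, integrate over the radius first, and apply the Riemann--Lebesgue lemma in the logarithm of the radius. The convergence is uniform because the densities, weighted by the radius to the power $\re q$, form a compact subset of $L^1$.
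\end{proof}

\begin{lemma}\label{lem:pf}
Let $\wb\in\Wc$ and $q>0$, and let $\rho(q)$ be the spectral radius of $Q_q$.
\begin{enumerate}
\item[(a)] $\rho(q)=e^{3\Lambda_\wb(q)}$ is an algebraically simple eigenvalue. Its eigenfunction $e=e_q$ is strictly positive and even in $u$. If $q\ge1$, then $e^{(q)}$ is convex in $u$.
\item[(b)] For real $\xi\ne0$, $\rho(q)$ is not an eigenvalue of $Q_{q+i\xi}$.
\item[(c)] $\Lambda_\wb$ is strictly convex.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $Q=Q_q$. We have $\rho>0$ because $\min Q1>0$. For $\lambda>\rho$, let $R_\lambda=\sum_k\lambda^{-k-1}Q^k$. By positivity, $\|R_\lambda1\|$ bounds the norm of the resolvent on the circle of radius $\lambda$, so it tends to infinity as $\lambda\downarrow\rho$. By compactness of $Q$, a subsequence of $R_\lambda1/\|R_\lambda1\|$ converges to some $e\ge0$ with $\|e\|=1$ and $Qe=\rho e$.

Each function $(Q^k1)^{(q)}=\E_m|M_{3k}u|^q$ is even in $u$, is convex if $q\ge1$, and satisfies $g(u+u')\le2^q(g(u)+g(u'))$. These properties pass to $e^{(q)}$. In particular, the zeros of $e^{(q)}(m,\cdot)$ form a subspace. Suppose that $e(m,u)=0$. Since $p>0$,
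\[
e^{(q)}\bigl(F(z_2),A(z_2)A(z_1)A(z_0)u\bigr)=0\quad\text{for all }z_0,z_1,z_2 .
\]
When $A(z_2)$ is invertible, these vectors span $\R^n$ as $z_0,z_1$ vary. Hence $e(F(z_2),\cdot)=0$ for almost every $z_2$, and $Qe=0$. This is a contradiction, so $e>0$. It follows that $\E_m|M_{3k}u|^q\asymp\rho^k$ uniformly on $\Xc$, which gives $\rho=e^{3\Lambda_\wb(q)}$.

Next we find a point $x^\circ\in\Xc$ that, for each $x=(m,u)\in\Xc$, lies in the support of $Q^k(x,\cdot)$ for some $k$. Choose $s$ with $\phi'(s)>0$ and put $z^\circ=(s,\dots,s)$. Let $E_i$ be the projection on coordinate $i$. Since $\inf|\phi'|=0$, each matrix $\phi'(s)WE_i$ is a limit of matrices $A(z)$. Also,
\[
WE_{i_l}\cdots WE_{i_1}u=W_{i_li_{l-1}}\cdots W_{i_2i_1}\,u_{i_1}\,W_{\cdot\,i_l},
\]
where $W_{\cdot j}$ is column $j$. Fix an index $j$, on a negative cycle if $\phi$ is monotone. Take $i_1$ with $u_{i_1}\neq0$, then $i_2=j$, and then one step with $z=z^\circ$. In three steps we approach $(F(z^\circ),\pm u^\circ)$, where $u^\circ$ is the direction of $WW_{\cdot j}$. The sign can be reversed. For monotone $\phi$, insert three turns of the negative cycle. Otherwise, use a point where $\phi'<0$ in the first step. So $x^\circ=(F(z^\circ),u^\circ)$ has the required property.

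Now let $Qg=\rho g$ with $g$ real. If $g/e$ is maximal at $x$, it is maximal on the support of every $Q^k(x,\cdot)$, hence at $x^\circ$. The same holds for the minimum, so $g/e$ is constant. There is no Jordan block, because $\rho^{-k}Q^k$ is bounded. The spectral projection is therefore $\Pi g=\lim_{\lambda\downarrow\rho}(\lambda-\rho)R_\lambda g=\nu(g)e$, with $\nu=\nu_q$ a positive measure.

(b) Let $Q_{q+i\xi}g=\rho g$ with $\max|g|/e=1$, attained at $(m,u)$. Then
\[
\rho\, e(m,u)=|\E_mg^{(q+i\xi)}(m_3,M_3u)|\le\E_me^{(q)}(m_3,M_3u)=\rho\, e(m,u).
\]
Equality forces $|M_3u|^{i\xi}\,(g/e)(m_3,M_3u/|M_3u|)$ to be a nonzero constant almost surely. This allows only countably many radii on each ray, which contradicts Lemma~\ref{lem:op}.

(c) Let $q$ be the midpoint of $q_0\ne q_1$ and put $g=\sqrt{e_{q_0}e_{q_1}}$. By the Cauchy--Schwarz inequality, $Q_qg\le\sqrt{\rho(q_0)\rho(q_1)}\,g$. Equality at a point would allow only one radius on each ray, so the inequality is strict everywhere. Integrating against $\nu_q$ gives $\rho(q)^2<\rho(q_0)\rho(q_1)$.
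\end{proof}

By the perturbation theory of a simple isolated eigenvalue \citep{kato1995}, $\rho$ and $\Pi$ are continuous in $(\wb,q)$ and extend analytically to complex $q$ near the positive axis. Hence, locally uniformly in $(\wb,q)$,
\begin{equation}\label{eq:prod}
\sup_{m\in K}\E_m\|M_k\|^q\le Ce^{k\Lambda_\wb(q)} .
\end{equation}
Since $\Lambda_\wb(q)\le Cq$, part (c) shows that $\Lambda_\wb(q)/q$ is strictly increasing. So $\Lambda_\wb(q)$ has the sign of $q-\alpha(\wb)$, and $\alpha$ is continuous on $\Wc$. If $0<\alpha<\infty$, then $\rho(\alpha)=1$ and $\rho'(\alpha)>0$.

\subsection{The stationary gradient}

For $m\in K$, the densities $p(\cdot-m)$ have a common positive lower bound on the unit ball. By this Doeblin condition, the chain has a unique stationary law, and two copies can be coupled so that they merge with probability at least $c$ at each step.

The transition operator $g\mapsto\int p(z'-F(\cdot))g(z')\,\rmd z'$ of $(z_t)$ is smooth in $\wb$ in the operator norm on bounded functions. It has $1$ as a simple isolated eigenvalue. Hence the stationary law is smooth in total variation. The expected loss $r$ steps after a given state $z$ is smooth in $\wb$, uniformly in $z$. Therefore $f$ exists and is smooth on $\R^d$.

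Fix a direction $v=(V,v_0)$ with $|v|\le1$. The derivative $u_t=\partial_vm_t$ satisfies
\begin{equation}\label{eq:sens}
u_{t+1}=A(z_t)u_t+B(z_t),\qquad B(z)\triangleq V\phi(z)+v_0 ,
\end{equation}
and $\ip v{G_\wb^T}=\ip{\diag(\phi'(z_T))\nabla_h\ell}{u_T}$. Let $0<q<\alpha(\wb)$. Iterating \eqref{eq:sens} and using \eqref{eq:prod} gives $\sup_t\E|u_t|^q\le C$. Along the two-sided stationary chain, the same series converges and defines a stationary solution with $\E|u_0|^q\le C$. We define $G_\wb$ by the same formula as $G^T_\wb$, using this solution.

\begin{lemma}\label{lem:trunc}
Let $q>0$. On compact subsets of $\Wc_{(q,\infty]}$ we have $\E|G_\wb^T|^q\le C$, and there is a coupling with $\E|G^T_\wb-G_\wb|^q\le Ce^{-cT}$. The law of $G_\wb$ is weakly continuous in $\wb$, and $\E G_\wb=\nabla f(\wb)$ on $\Wc_{(1,\infty]}$.
\end{lemma}

\begin{proof}
The moment bound was just shown. Couple the chain of \eqref{eq:rnn} with the stationary chain as above, and let $T>2r$. If they have merged by time $\lceil T/2\rceil$, their later states, inputs and labels agree. The difference of the two solutions of \eqref{eq:sens} is then multiplied by the remaining Jacobians, and \eqref{eq:prod} applies. The complementary event has probability at most $Ce^{-cT}$, and there we use H\"older's inequality with a moment slightly above $q$.

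Weak continuity follows because $G_\wb^T$ is continuous in $\wb$. With $q=1$, the gradients $\nabla\E\ell(h_T,y)=\E G_\wb^T$ converge locally uniformly to $\E G_\wb$, which gives the last claim.
\end{proof}

In the stationary chain, place the last $r$ inputs at times $0,\dots,r-1$. Then
\begin{equation}\label{eq:X}
\ip v{G_\wb}=X+O(1),\qquad X\triangleq\ip a{u_0},\qquad a\triangleq M_{r-1}^\top\diag(\phi'(z_{r-1}))\nabla_h\ell ,
\end{equation}
with a deterministic bound on the $O(1)$ term. The vector $a$ is bounded, and it is independent of $u_0$ given $m_0$. By \textbf{A}\ref{as:loss}, $\Pp_m(a\ne0)>0$ for every $m$.

\subsection{The tail asymptotics}

It suffices to work near a point $\wb_0\in\Wc_{(0,\infty)}$. Write $\alpha_0=\alpha(\wb_0)$ and $\alpha=\alpha(\wb)$. Define $\psi_q\in C(\Xc)$ by $\psi_q(m,u)=\E_m\ip au_+^q$.

\medskip\noindent\textbf{Step 1: the resolvent.}
By Lemma~\ref{lem:pf}(b) and compactness, $I-Q_{\wb_0,q}$ is invertible on the line $\re q=\alpha_0$, except at $\alpha_0$. Near $(\wb_0,\alpha_0)$, the inverse is $\Pi/(1-\rho(q))$ plus a term analytic in $q$. For large $|\im q|$ we have $\|Q_q\|\le1/2$. So there are $\varepsilon_0<\alpha_0/2$ and a compact neighborhood of $\wb_0$ on which $|\alpha-\alpha_0|<\varepsilon_0/2$ and the following holds. In the strip $|\re q-\alpha_0|\le\varepsilon_0$, the operator $I-Q_q$ is invertible except at $q=\alpha$, and
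\[
H_q\triangleq(q-\alpha)(I-Q_q)^{-1}\psi_q\quad\text{is analytic, with}\quad H_\alpha=-\frac{\nu_\alpha(\psi_\alpha)}{\rho'(\alpha)}\,e_\alpha .
\]

\noindent\textbf{Step 2: H\"older regularity.}
Let $[g]_\gamma$ be the $\gamma$-H\"older seminorm in $u\in\mathbb S^{n-1}$, uniform in $m$. Put $\gamma_0=\min(1,\alpha_0/2)$. We claim that, for some $\gamma\in(0,\gamma_0]$,
\begin{equation}\label{eq:holder}
\|H_q\|+[H_q]_\gamma\le C|q|^2\quad\text{in the strip.}
\end{equation}
By the Markov property, $Q_q^j\psi_q(m,u)=\E_m\ip{a_j}u_+^q$ for a random vector $a_j$ with $|a_j|\le C^{j+1}$. Therefore $[Q_q^j\psi_q]_{\gamma_0}\le|q|\,C^{j+1}$.

First let $|q-\alpha_0|\ge\varepsilon_0$. There is a polynomial $P$ with $\|I-(I-Q_q)P(Q_q)\|\le1/2$. Indeed, the spectrum of the compact operator $Q_q$ lies inside finitely many disjoint closed discs that avoid $1$. By Runge's theorem, $1/(1-z)$ is a uniform limit of polynomials on these discs. We can take $P=1$ for large $|\im q|$, so by norm continuity finitely many polynomials serve for all $(\wb,q)$. Now
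\[
(I-Q_q)^{-1}\psi_q=\sum_{k\ge0}P(Q_q)\bigl(I-(I-Q_q)P(Q_q)\bigr)^k\psi_q .
\]
The $k$th term has norm at most $C2^{-k}$. Expanding it in powers of $Q_q$ bounds its $\gamma_0$-seminorm by $|q|C^{k+1}$. For $0<s<1$ we have $[g]_{s\gamma_0}\le(2\|g\|)^{1-s}[g]_{\gamma_0}^s$. So for small $s$ the $s\gamma_0$-seminorms are summable, and \eqref{eq:holder} follows.

Inside the disc $|q-\alpha_0|<\varepsilon_0$, apply the maximum principle to $H_q(m,u)$ and to $H_q(m,u)-H_q(m,u')$.

\medskip\noindent\textbf{Step 3: the Mellin transform.}
Let $N(q)=\E X_+^q=\E\psi_q^{(q)}(m_0,u_0)$ for $q$ in the strip with $\re q<\alpha$. Since $(q-\alpha)\psi_q=H_q-Q_qH_q$, stationarity gives
\begin{equation}\label{eq:mellin}
(q-\alpha)N(q)=\E\bigl[H_q^{(q)}(m_3,u_3)-H_q^{(q)}(m_3,M_3u_0)\bigr].
\end{equation}
By \eqref{eq:sens}, $|u_3-M_3u_0|\le C$. By \eqref{eq:holder}, the integrand is thus at most $C|q|^3(1+|u_0|)^{\re q-\gamma}$ in modulus.

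Put $\varepsilon=\min(\gamma,\varepsilon_0)/8$. For $|\re q-\alpha|\le4\varepsilon$, the right side of \eqref{eq:mellin} is analytic and $O(|q|^3)$, because only moments of $u_0$ of order at most $\alpha-\gamma/2$ are needed. So $N$ extends to this strip with at most a simple pole at $\alpha$. Its residue is $-\alpha c_\wb(v)$, where
\[
c_\wb(v)\triangleq\frac{\nu_\alpha(\psi_\alpha)}{\alpha\rho'(\alpha)}\,\E\bigl[e_\alpha^{(\alpha)}(m_3,u_3)-e_\alpha^{(\alpha)}(m_3,M_3u_0)\bigr].
\]
Replacing $v$ by $-v$ changes the sign of $u_t$. Since $e_\alpha$ is even, $c_\wb(-v)=c_\wb(v)$.

Let $\Phi(x)=\frac16\E(\log X_+-x)_+^3$. We apply Mellin inversion and shift the line of integration to $\re q=\alpha+4\varepsilon$:
\[
\Phi(x)=\frac1{2\pi i}\int_{\re q=\alpha-4\varepsilon}N(q)\,\frac{e^{-qx}}{q^4}\,\rmd q
=\frac{c_\wb(v)}{\alpha^3}\,e^{-\alpha x}+O\bigl(e^{-(\alpha+4\varepsilon)x}\bigr).
\]
The function $\Pp(X>e^x)$ is monotone and equals $-\Phi'''(x)$ almost everywhere. It therefore lies between the forward and backward third difference quotients of $-\Phi$. For $x\ge0$, taking the step $e^{-\varepsilon x}$ gives
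\[
\Pp(X>e^x)=c_\wb(v)e^{-\alpha x}+O\bigl(e^{-(\alpha+\varepsilon)x}\bigr).
\]
The bounded term in \eqref{eq:X} is absorbed in this error, which proves \eqref{eq:tail}.

For continuity, let $\chi(x)=\min(1,(x-1)_+)$. The functions $t^{\alpha}\E\chi(\ip v{G_\wb}/t)$ are continuous in $(\wb,v)$. As $t\to\infty$ they converge uniformly to $c_\wb(v)\int_1^2s^{-\alpha}\rmd s$.

\medskip\noindent\textbf{Step 4: positivity.}
Suppose that $c_\wb(v)=0$. Then $\E|X|^q<\infty$ for $q=\alpha+\varepsilon/2$. Let $\bar\psi(m,u)=\E_m|\ip au|^q$. For each $m$, it is positive outside a proper subspace. So $Q_q\bar\psi>0$ on $\Xc$ by Lemma~\ref{lem:op}, and $Q_q^k\bar\psi\ge c\rho(q)^k$ for $k\ge1$.

Let $u_0'$ be a copy of $u_0$ that is conditionally independent given $m_0$. Run \eqref{eq:sens} from both for $3k$ steps with the same inputs. This yields two copies of $X$, and their difference satisfies
\[
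2^{q+1}\E|X|^q\ge\E\,(Q_q^k\bar\psi)^{(q)}(m_0,u_0-u_0')\ge c\rho(q)^k\,\E|u_0-u_0'|^q .
\]
Since $\rho(q)>1$, we get $u_0=u_0'$ almost surely. So $u_0$ is a function of $m_0$. By stationarity, $u_1=A(z_0)u_0+B(z_0)$ is a function of $m_1=F(z_0)$, and hence $u_0$ is a function of $z_0$.

But $z_0$ has a positive density given $u_0$, so $u_0$ equals a constant $\bar u$. Then $A(z)\bar u+B(z)=\bar u$ for all $z$. The functions $1,\phi,\phi'$ are linearly independent, because $\phi$ is bounded and nonconstant. Hence $W_{ij}\bar u_j=V_{ij}=0$ for all $i,j$. It follows that $\bar u=0$ and $v=0$.

\medskip\noindent\textbf{Step 5: differentiability.}
Let $q=\alpha_0\ge1$, and let $e$ be the eigenfunction at $(\wb_0,q)$. The function $e^{(q)}$ is locally Lipschitz. In $u$ this follows from convexity. In $m$ it follows from $e=Q_qe$, because $m$ enters only through $p(z_0-m)$ and $\nabla p$ is integrable.

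For fixed inputs, $(m_3,M_3u)$ is smooth in $\wb$ with bounded derivatives. Hence $\|(Q_\wb-Q_{\wb_0})e\|=O(|\wb-\wb_0|)$. By norm continuity of the spectral projection,
\[
\rho_\wb(q)-1=\frac{\nu_\wb\bigl((Q_\wb-Q_{\wb_0})e\bigr)}{\nu_\wb(e)}=\nu_{\wb_0}\bigl((Q_\wb-Q_{\wb_0})e\bigr)+o(|\wb-\wb_0|).
\]
By Rademacher's theorem and Lemma~\ref{lem:op}, $e^{(q)}$ is almost surely differentiable at the point $(m_3,M_3u)$ computed with $\wb_0$. Dominated convergence shows that $\wb\mapsto\rho_\wb(q)$ is differentiable at $\wb_0$. Finally,
\[
0=\rho_\wb(\alpha)-1=\rho_\wb(\alpha_0)-1+(\alpha-\alpha_0)\bigl(\rho_{\wb_0}'(\alpha_0)+o(1)\bigr),
\]
so $\alpha$ is differentiable at $\wb_0$. \qed

\section{Proofs of Corollary~\ref{cor:gclt} and Proposition~\ref{prop:memory}}

\begin{lemma}\label{lem:cf}
Let $\wb_0\in\Wc_{(0,2)}$, with $\nabla\alpha(\wb_0)\ne0$ if $\alpha(\wb_0)=1$. For fixed $v$, as $\wb\to\wb_0$ and $t\downarrow0$,
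\[
\log\E e^{it\ip v{G_\wb-\nabla f(\wb)}}=-t^{\alpha(\wb)}\bigl(\sigma_{\wb_0}(v)+o(1)\bigr)+o(t)\,\mathbb I_{\{\alpha(\wb_0)=1\}} .
\]
\end{lemma}

\begin{proof}
Let $X=\ip v{G_\wb}$, $\alpha=\alpha(\wb)$ and $\Delta_\wb(x)=\Pp(X>x)-\Pp(X<-x)$. By \eqref{eq:tail}, $\Pp(|X|>x)\le Cx^{-\alpha}$ and $|\Delta_\wb(x)|\le C\min(1,x^{-\alpha-\varepsilon})$. Integration by parts gives, for $R>0$,
\[
\E e^{itX}-1=\int_0^R\Bigl(-\sin y\;\Pp(|X|>y/t)+i\cos y\;\Delta_\wb(y/t)\Bigr)\rmd y+O\bigl((t/R)^\alpha\bigr).
\]
By dominated convergence, followed by $R\to\infty$, the real part is $-t^\alpha(\sigma_{\wb_0}(v)+o(1))$. If $\alpha(\wb_0)<1$, the imaginary part is $o(t^\alpha)$ in the same way.

Otherwise, $\Delta_\wb$ has an integrable bound that is uniform near $\wb_0$, and
\[
\E\sin tX=t\int_0^\infty\cos(tx)\,\Delta_\wb(x)\,\rmd x .
\]
If $\alpha(\wb_0)>1$, this equals $t\E X+\int_0^\infty(\cos y-1)\Delta_\wb(y/t)\,\rmd y=t\ip v{\nabla f(\wb)}+o(t^\alpha)$.

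If $\alpha(\wb_0)=1$, weak continuity gives $\Delta_\wb\to\Delta_{\wb_0}$ in $L^1$, so $\E\sin tX=t(\int\Delta_{\wb_0}+o(1))$. Since $\nabla\alpha(\wb_0)\neq0$, we can approach $\wb_0$ through points with $\alpha>1$. At such points $\int\Delta_\wb=\ip v{\nabla f(\wb)}$, and therefore $\int\Delta_{\wb_0}=\ip v{\nabla f(\wb_0)}$.

In each case, multiply by $e^{-it\ip v{\nabla f(\wb)}}$ and take logarithms.
\end{proof}

By Lemma~\ref{lem:trunc}, every bounded Lipschitz function $\chi$ satisfies
\begin{equation}\label{eq:transfer}
|\E\chi(G_\wb^T)-\E\chi(G_\wb)|\le C\bigl(\|\chi\|_\infty+\mathrm{Lip}\,\chi\bigr)e^{-cT}
\end{equation}
on compact subsets of $\Wc_{(0,\infty]}$.

\begin{proof}[Proof of Corollary~\ref{cor:gclt}]
Since $be^{-cT}\to0$, \eqref{eq:transfer} allows us to replace $G^T_\wb$ by $G_\wb$ in the characteristic function. If $\alpha>2$, then $G_\wb$ has mean $\nabla f(\wb)$ and finite variance. If $\alpha<2$, apply Lemma~\ref{lem:cf} with $t=b^{-1/\alpha}$, and then L\'evy's continuity theorem.
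\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
By \eqref{eq:prod}, the map $m\mapsto\E_mm_k$ has Lipschitz constant at most $Ce^{k\Lambda_\wb(1)}$ on $K$. This bounds $\Cov(m_0,m_k)$. Since $m_{t+1}=Wh_t+\beta$ with $W$ invertible, we obtain $\Lambda_\wb(1)\ge-1/t_{\rm mem}$. For $1<q<\alpha(\wb)$, convexity gives
\[
0>\Lambda_\wb(q)\ge\Lambda_\wb(1)+2(q-1)\bigl(\Lambda_\wb(1)-\Lambda_\wb(\tfrac12)\bigr)\ge-\frac1{t_{\rm mem}}+(q-1)\Bigl(\frac1{t_{\rm grad}}-\frac2{t_{\rm mem}}\Bigr).
\]
Solving for $q$ proves the claim.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sides} and~\ref{thm:exit}}

Under \eqref{eq:length}, $e^{-cT}$ is smaller than every power of $\eta$. In this appendix and the next, we use tail bounds, clipped moments and characteristic functions only at scales polynomial in $\eta$. By \eqref{eq:transfer}, the estimates for $G_\wb$ therefore apply to $G_\wb^T$. Likewise, $\E G^T_\wb=\nabla f(\wb)+O(e^{-cT})$ on compact subsets of $\Wc_{(1,\infty]}$.

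\begin{proof}[Proof of Theorem~\ref{thm:sides}]
(i) Take a compact neighborhood of the flow lines inside $\Wc_{(q,\infty]}$, for some $q\in(1,2]$, and stop SGD when it leaves. For martingale differences, $\E|\sum\xi_k|^q\le C\sum\E|\xi_k|^q$ \citep{vonbahr1965}. By Lemma~\ref{lem:trunc} and Doob's inequality, the maximum of the accumulated noise has $q$th moment $O(\eta^{q-1})$. Since $\nabla f$ is locally Lipschitz, Gr\"onwall's lemma concludes the proof.

(ii) Let $\alpha_1=\max_\Kc\alpha<1$. Apply \eqref{eq:tail} to one sample of the batch, and note that the others are tight. From any point of $\Kc$, the next step is then longer than the diameter of $\Kc$ with probability at least $c\eta^{\alpha_1}$. So the expected exit time is $O(\eta^{-\alpha_1})=o(1/\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exit}]
Translate so that $\bar\wb=0$, and put $\mu=b^{1-\bar\alpha}\bar\mu$. Choose $q\in(1,\bar\alpha)$ and $\gamma>0$ with $2q-1-\gamma q>\bar\alpha$. Choose $R,\lambda>0$ such that the closed ball $B_{2R}$ lies in $D$, and such that $\alpha>q$ and $\ip{\nabla f(\wb)}\wb\ge\lambda|\wb|^2$ on it. Call a step \emph{big} if it is longer than $R/2$. Call it \emph{central} if it starts from a point with $|\wb|\le\eta^\gamma$.

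For central steps, $\eta^{\alpha(\wb)-\bar\alpha}\to1$, because $\alpha$ is differentiable at $0$. By Lemma~\ref{lem:cf}, a sum of $\lfloor\eta^{-\bar\alpha}\rfloor$ independent copies of $-\eta U_k(\wb)$ converges to the stable law with L\'evy measure $\mu$. Convergence of such sums implies convergence of the rescaled laws of the summands to the L\'evy measure \citep[Chapter 15]{kallenberg2002}. Thus, uniformly over central steps,
\begin{equation}\label{eq:hazard}
\Pp(\wb^{k+1}\in E\mid\wb^k)=\eta^{\bar\alpha}\bigl(\mu(E)+o(1)\bigr)
\end{equation}
for every $\mu$-continuity set $E$ bounded away from $0$.

Start in $B_R$ and fix $u>0$. Run SGD until the first big step, the first exit from $B_{2R}$, or step $\lceil u\eta^{-\bar\alpha}\rceil$, whichever comes first. Let $N$ count the non-central steps of this run, including the last one. The inequality $|x+y|^q\le|x|^q+q|x|^{q-2}\ip xy+C|y|^q$ gives, on $B_{2R}$,
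\[
\E\bigl[|\wb^{k+1}|^q\mid\wb^k\bigr]\le(1-q\lambda\eta)|\wb^k|^q+C\eta^q .
\]
Summing over the run yields $q\lambda\eta^{1+\gamma q}\,\E N\le R^q+C\eta^{q-\bar\alpha}$. By the choice of $q$ and $\gamma$, we get $\eta^q\E N\to0$. In particular, $\E N=o(\eta^{-\bar\alpha})$. Each step is big with probability at most $C\eta^q$, so with high probability no non-central step of the run is big.

Let $\Psi$ be a smooth nondecreasing function of $|\wb|$ that equals $0$ on $B_R$ and $1$ outside $B_{2R}$. Cancel the last step of the run if it is big. Then a central step does not change $\Psi$. Any other step raises $\Psi$ by at most $C\eta^q$ in conditional mean, because $\ip{\nabla\Psi}{\nabla f}\ge0$ and the Taylor remainder is at most $C|y|^q$. So the probability of leaving $B_{2R}$ by a step that is not big is at most $C\eta^q\E N\to0$.

Combining these facts with \eqref{eq:hazard}, we obtain the following, uniformly over starting points in $B_R$. With high probability, SGD stays in $B_{2R}$ until the first big step. The time of that step, multiplied by $\eta^{\bar\alpha}$, is asymptotically exponential with rate $\mu(B_{R/2}^c)$. The landing point is asymptotically independent of this time, with law proportional to $\mu$ on $B_{R/2}^c$.

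By Theorem~\ref{thm:sides}(i), from any compact subset of $D$, SGD reaches $B_R$ in $O(1/\eta)=o(\eta^{-\bar\alpha})$ steps without leaving $D$, with high probability. Since $\mu(\partial D)=0$, the strong Markov property shows that $\eta^{\bar\alpha}\tau_D$ converges to a geometric sum of these exponentials. The success probability is $\mu(D^c)/\mu(B^c_{R/2})>0$, so the sum is exponential with rate $\mu(D^c)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:barrier}}

Put $\omega=\eta/\delta$ and $N=\log(1/\omega)$. Then $\delta N\to\infty$, and every positive power of $\omega$ is $o(\delta)$. Write $g=\nabla f(\wb_*)$, $\mathbf n=\nabla\alpha(\wb_*)$ and $\sigma=\sigma_{\wb_*}$.

\medskip\noindent\textbf{Step 1: the approach.}
We show that, for each $s>0$,
\begin{equation}\label{eq:approach}
\delta^{-1}\max_{k\eta\le t_*-s\delta}|\wb^k-\wb(k\eta)|\to0\quad\text{in probability.}
\end{equation}
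This proves the theorem for $t<0$.

Let $X$ be a coordinate of $G_\wb$, and let $[X]_R$ be $X$ clipped to $[-R,R]$. There is $\varepsilon\in(0,1)$ such that, with $\hat\alpha=\min(\alpha,1+\varepsilon)$ and for $R\ge1$,
\begin{equation}\label{eq:clip}
\Pp(|X|>R)\le CR^{-\hat\alpha(\wb)},\qquad\E\bigl([X]_R^2\bigr)\le CR^{2-\hat\alpha(\wb)},\qquad|\E X-\E[X]_R|\le CR^{-\varepsilon}
\end{equation}
at all points with $\alpha(\wb)>1$ in a neighborhood of $\wb([0,t_*])$. Near $\wb_*$ this follows from \eqref{eq:tail}. The last bound uses the symmetry of the tails, since the difference equals $\int_R^\infty\Delta_\wb$. Away from $\wb_*$, it follows from a bounded moment of order $1+\varepsilon$.

By \eqref{eq:cross} and compactness, there is $c_0>0$ such that, whenever $0\le t<t_*$ and $|\wb-\wb(t)|\le c_0(t_*-t)$, the point $\wb$ lies in this neighborhood and $\hat\alpha(\wb)\ge1+c_0(t_*-t)$. Run SGD up to time $t_*-s\delta$, and stop it earlier if its distance from the flow exceeds $c_0s\delta$. Over the steps taken,
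\[
\sum_k\omega^{\hat\alpha(\wb^k)}\le\omega\sum_{k\eta\le t_*}e^{-c_0N(t_*-k\eta)}\le\omega+\frac1{c_0\delta N}\longrightarrow0 .
\]
Apply \eqref{eq:clip} with $R=1/\omega$. With high probability no sample is clipped. The martingale part of the clipped steps has variance at most $C\delta^2\,\E\sum_k\omega^{\hat\alpha(\wb^k)}=o(\delta^2)$. Their total bias is $O(\omega^\varepsilon)=o(\delta)$. By Doob's inequality and Gr\"onwall's lemma, the stopped process stays within $o(\delta)$ of the flow in probability. So with high probability it is not stopped early, and \eqref{eq:approach} follows.

\medskip\noindent\textbf{Step 2: the noise in its own clock.}
Let $k_0=k(-1)$. For $j\ge0$, define
\[
t_j=\frac{(k_0+j)\eta-t_*}\delta,\qquad Y_j=\frac{\wb^{k_0+j}-\wb_*}\delta,\qquad S_j=-\omega\sum_{i<j}\bigl(\nabla\tilde f_{k_0+i}(\wb^{k_0+i})-g\bigr).
\]
Then $t_j=t_0+j\omega$ and
\begin{equation}\label{eq:Y}
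Y_j=S_j-t_jg+(Y_0+t_0g),
\end{equation}
where the last term tends to $0$ in probability by Step 1.

Fix a horizon $\bar t$. Let $J$ be the first $j$ with $|Y_j|>\delta^{-1/2}$ or $t_j>\bar t$. For $j<J$, put $\gamma_j=\omega^{\alpha(\wb^{k_0+j})}$. For $j\ge J$, put $\gamma_j=\omega$ and replace $S_{j+1}-S_j$ by an independent copy of $Z_\omega$. The identity \eqref{eq:Y} remains valid for $j\le J$. Let $\mathcal F_j$ be the history up to index $j$, and define
\[
\Gamma_j=\sum_{i<j}\gamma_i,\qquad j(s)=\max\{j:\Gamma_j\le s\},\qquad Z^\eta_s=S_{j(s)} .
\]
Each $j(s)$ is a stopping time, because $\Gamma_{j+1}$ is $\mathcal F_j$-measurable. We claim that $Z^\eta\Rightarrow Z$ in the Skorokhod $J_1$ topology.

Before $J$, the iterate is within $\sqrt\delta$ of $\wb_*$, so $\omega^2\le\gamma_j\le\sqrt\omega$ for small $\eta$. Apply Lemma~\ref{lem:cf} with $t=\omega/b$, and note that $b^{1-\alpha(\wb)}\to1$. For $\varphi_j=\E[e^{i\ip v{S_{j+1}-S_j}}\mid\mathcal F_j]$, we get
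\[
\log\varphi_j=-\gamma_j\bigl(\sigma(v)+o(1)\bigr)+o(\omega)\,\mathbb I_{\{j<J\}},
\]
with deterministic error bounds. Since $J=O(1/\omega)$, the last errors sum to $o(1)$.

Let $s$ be a bounded stopping time for $(\mathcal F_{j(s)})_{s\ge0}$, and let $s'\ge0$ be deterministic and bounded. The product of the $\varphi_j$ over $j(s)\le j<j(s+s')$ equals $e^{-s'\sigma(v)}+o(1)$, uniformly. Optional stopping for the martingale $e^{i\ip v{S_j}}/\prod_{i<j}\varphi_i$ gives
\[
\E\bigl[e^{i\ip v{Z^\eta_{s+s'}-Z^\eta_s}}\bigm|\mathcal F_{j(s)}\bigr]=e^{-s'\sigma(v)}+o(1).
\]
For deterministic $s$, this yields convergence of the finite-dimensional distributions. For $s'\to0$, it shows that increments after stopping times vanish in probability. This is the tightness criterion of \citet{aldous1978}, and the claim follows.

\medskip\noindent\textbf{Step 3: the clock is a first passage time.}
By Skorokhod's representation theorem, we may assume that $Z^\eta\to Z$ and $Y_0+t_0g\to0$ almost surely. Fix $t\in(0,\bar t)$, and write $\theta=\theta(\kappa t)$ and $j_t=k(t)-k_0$. By Theorem~\ref{thm:ladder}, for almost every realization there is $\epsilon>0$ with
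\[
\sup_{s<\theta}L_s<\kappa t-3\epsilon,\qquad L_\theta>\kappa t+3\epsilon .
\]
Convergence in $J_1$ and the right continuity of $Z$ provide indices $j^*$ with the following properties:
\begin{enumerate}
\item[(a)] $\Gamma_{j^*}\to\theta$.
\item[(b)] For $j<j^*$, the $S_j$ are uniformly bounded and $\ip{\mathbf n}{S_j}\le\kappa t-3\epsilon+o(1)$.
\item[(c)] $S_j\to Z_\theta$ uniformly over $j\ge j^*$ with $\Gamma_j-\Gamma_{j^*}\le(t+2)e^{-\epsilon\delta N}$, since this bound tends to zero.
\end{enumerate}
Suppose that $j<J$ and that $S_j$ lies in a fixed bounded set. By \eqref{eq:Y} and the differentiability of $\alpha$ at $\wb_*$,
\begin{equation}\label{eq:clock}
\gamma_j=\omega\exp\Bigl(-\delta N\bigl(\ip{\mathbf n}{S_j}-\kappa t_j+o(1)\bigr)\Bigr).
\end{equation}

\emph{The clock stalls after $j^*$.} Let $j^*\le j<\min(j_t,J)$, and suppose that $j$ satisfies the condition in (c). Since $t_j\le t$, \eqref{eq:clock} gives $\gamma_j\le\omega e^{-\epsilon\delta N}$. There are at most $(t+2)/\omega$ such indices. By induction, the condition in (c) holds for all $j^*\le j\le\min(j_t,J)$. Together with (b), this shows that $Y_j$ is bounded for $j\le\min(j_t,J)$. Hence $j_t<J$ for small $\eta$.

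\emph{The clock reaches $j^*$ in time.} Suppose that $j_t<j^*$ along a subsequence. At least $\epsilon/(2\kappa\omega)$ indices $j<j_t$ satisfy $\kappa t_j\ge\kappa t-\epsilon$. For each of them, (b) and \eqref{eq:clock} give $\gamma_j\ge\omega e^{\epsilon\delta N}$. Then $\Gamma_{j^*}\ge\Gamma_{j_t}\to\infty$, which contradicts (a).

Therefore $j^*\le j_t<J$ for small $\eta$, and $S_{j_t}\to Z_\theta$. By \eqref{eq:Y}, $Y_{j_t}\to Z_{\theta(\kappa t)}-tg$. This holds almost surely for each $t$, hence jointly for finitely many $t$. Differentiability of $\alpha$ then gives
\[
\frac{\alpha(\wb^{k(t)})-1}\delta\longrightarrow L_{\theta(\kappa t)}-\kappa t=O(\kappa t).
\]

Finally, $\Pp(\mathcal C^2\le u)=\frac2\pi\arctan\sqrt u$. If \eqref{eq:universal} failed, the error would stay bounded below along some $t_i\downarrow0$ and $\eta_i\to0$, which we could choose with $t_i\log(1/\eta_i)\to\infty$. Taking $\delta=t_i$ and $t=1$ above gives a contradiction. \qed

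\section{Proof of Proposition~\ref{prop:tanh}}

Let $\mathcal Q(X;l)=\sup_x\Pp(x\le X\le x+l)$. For independent $X_i$ and $l'\ge l>0$, the Kolmogorov--Rogozin inequality \citep{rogozin1961} states that
\[
\mathcal Q\Bigl(\sum_iX_i;l'\Bigr)\le C\,\frac{l'}l\Bigl(\sum_i\bigl(1-\mathcal Q(X_i;l)\bigr)\Bigr)^{-1/2}.
\]
All constants in this proof are absolute. Take $x_t\sim\mathcal N(0,s^2I)$ with $s\ge4$. Let $\beta=0$ and $W=sH/\sqrt n$, where $H$ is a Sylvester--Hadamard matrix of order $n\ge2$. It has entries $\pm1$, orthogonal rows and a negative diagonal entry, so the weights are admissible. Since $|m_t|^2\le s^2n$, at most $n/4$ coordinates of $m_t$ exceed $2s$ in modulus.

Let $\mathcal V(u)$ be the $(n/2)$th largest of the $|u_i|$, and suppose that $\mathcal V(u)>0$. Condition on $m_t$. At least $n/4$ indices satisfy both $|u_i|\ge\mathcal V(u)$ and $|m_{t,i}|\le2s$. For each of them, the events $|z_{t,i}|\le1$ and $|z_{t,i}|\ge2$ both have probability at least $c/s$. On these events, $\phi'(z_{t,i})>0.4$ and $\phi'(z_{t,i})<0.1$, respectively. Hence
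\[
\mathcal Q\bigl(\phi'(z_{t,i})u_i;\,\mathcal V(u)/4\bigr)\le1-c/s .
\]
Take $n\ge Cs$, and apply the inequality with $l'$ a small multiple of $\mathcal V(u)\sqrt{n/s}$. Each coordinate of $A(z_t)u$ then exceeds $c\sqrt s\,\mathcal V(u)$ in modulus with probability at least $3/4$. By Markov's inequality, $\mathcal V(A(z_t)u)\ge c\sqrt s\,\mathcal V(u)$ with probability at least $1/2$. Iterating gives
\[
\Lambda_\wb(\alpha_0)\ge\alpha_0\log(c\sqrt s)-\log2 ,
\]
which is positive for large $s$.

The weights $(\lambda W,0)$ are admissible for $0<\lambda\le1$, and they have $\Lambda(\alpha_0)<0$ for small $\lambda$. By continuity, $\Lambda(\alpha_0)=0$ for some $\lambda$, and the tail-index there is $\alpha_0$. \qed

\end{document}
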